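# Beyond Gaussian Classes: How Many Moments Determine the Total Variation Distance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional methods for model editing score a component by the Total Variation (TV) distance between its class-conditional feature distributions, and they bound that distance using moments. Two moments suffice for Gaussian classes. We study how many are needed when Gaussianity is relaxed to log-concavity, and find that the answer is stretched-exponential in the dimension $d$. Two log-concave distributions on $\mathbb R^d$ can share all moments up to order $\exp(cd^{1/3})$ and still be at TV distance $0.99$. Conversely, agreement up to order $\exp(C\sqrt d/\varepsilon)$ forces any two log-concave distributions to be $\varepsilon$-close. If one of the two has independent components, we obtain the exact rate: the largest squared Hellinger distance at order $k$ is $\Theta(\min\{1,d/\log^3k\})$. If one is Gaussian, the largest TV distance is $\Theta(\min\{1,d/k\})$.

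## 1 Introduction

The Bayes error of a balanced binary classification problem is determined by the TV distance between the two classes. Murti et al. [14] used this distance to select filters for pruning, under a Gaussian model of the features. Murti and Bhattacharyya [13] observed that the Gaussian model is unrealistic. They replaced it by lower bounds computed from the moments of a witness function, and introduced the best lower bound $D_{\rm TV}(\cdot,\cdot;k)$ available from moments of order at most $k$.

A large value of such a bound proves that a filter is discriminative. Pruning, however, acts on small values, so it needs a converse. No converse holds for arbitrary distributions, since every finite list of moments is also realized by a finitely supported distribution. The natural setting for a converse is log-concavity, the standard nonparametric relaxation of Gaussianity.

Three questions arise. First, can moments miss a pair of log-concave classes that is almost perfectly separable? Second, which order rules this out? Last, how much does it help if one of the classes is Gaussian? Our contributions are as follows.

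**A stretched-exponential lower bound:** Theorem 1 gives smooth log-concave classes that are nearly singular but agree on every polynomial of degree at most $\exp(cd^{1/3})$.

**A converse for all log-concave classes:** Theorem 2 shows that agreement up to order $k$ implies a distance of at most $C\sqrt d/\log k$. No smoothness, strong convexity or support condition is required.

**The sharp rate for independent components:** Theorem 3 matches Theorem 1, for all $d$ and $k$, when one class is an affine image of a product distribution. The other class may be any log-concave distribution.

**The sharp rate for a Gaussian class:** Theorem 4 gives the rate $\min\{1,d/k\}$. The extremal examples come from dense lattice packings.

For unrestricted log-concave pairs, we do not close the gap between the exponents $1/3$ and $1/2$.

### 1.1 Related Work

**Moment bounds on the TV distance** Besides [13], Nishiyama [16] gives bounds from means and variances, and Lasserre [11] gives a semidefinite hierarchy that converges for each fixed pair satisfying Carleman's condition. Recent work derives closeness from moments for Gaussian location mixtures [18], and under assumptions that include Lipschitz scores [19]. Our bounds are uniform over all log-concave distributions.

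**Log-concave moment problems** Eskenazis, Nayar and Tkocz [6] study the log-concave moment problem on the line. Schuhmacher, Hüsler and Dümbgen [17] show that weak convergence of log-concave laws implies convergence in TV. Klivans and Meka [10] pass from matching moments to weak metrics. Hörrmann and Kousholt [7] prove an $O(1/k)$ stability bound for planar convex bodies. We know of no earlier result showing that the necessary order is superpolynomial in $d$, or that order $e^{o(d)}$ is sufficient.

**Weighted polynomial approximation** Logarithmic approximation rates for the weight $e^{-|x|}$ are known from work of Lubinsky and of Bizeul and Klartag; see [2]. Our Lemma 2 is a version of the conformal mapping argument in [2], where tensorization is also used. The heat-flow inequality behind Theorem 2 is due to Klartag and Putterman [9]. Bizeul and Klartag [3] apply a dual form of it to approximation under strongly log-concave measures. Our lattice example is similar in spirit to Nazarov's polytopes of large Gaussian perimeter [15].

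## 2 Background and Notation

This section fixes conventions and states the published results that we use.

**Notation** The letters $c,C$ denote positive absolute constants, whose values may change from line to line. We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin, and $\gamma$ for the standard Gaussian distribution and its density. Distributions $\mathbb P,\mathbb Q$ have densities $p,q$, and are called log-concave when their densities are. We write $\mathbb P\equiv_k\mathbb Q$ if they give the same expectation to every polynomial of total degree at most $k$. Throughout, $d\ge1$ and $k\ge2$.

**Background** We measure separation in two ways.

**Definition 1.** The TV and Hellinger distances are given by
$$\mathrm{TV}(\mathbb P,\mathbb Q)=\tfrac12\int|p-q|,\qquad H^2(\mathbb P,\mathbb Q)=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$

They satisfy $H^2\le \mathrm{TV}\le\sqrt2H$, and the Bayes error is $(1-\mathrm{TV})/2$. The witness bound of [13] is
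$$\mathrm{TV}(\mathbb P,\mathbb Q)\ge\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{2(\mathbb E_{\mathbb P}f^2+\mathbb E_{\mathbb Q}f^2)}.\tag{1}$$

**Fact 1** ([4]; [12, Theorem 5.14]). Products, marginals and convolutions preserve log-concavity. If $X$ is centered and log-concave with covariance at most $2I$, then $\mathbb Ee^{c|\langle\theta,X\rangle|}\le2$ for all $|\theta|\le1$. If $p$ is log-concave and isotropic (centered, with covariance $I$), then $p\ge e^{-Cd}\sup p$ on $B_{1/9}$.

**Fact 2** ([9, Theorem 2.4 and equation (13)], integrated and in linear coordinates). Let $p$ be log-concave, let $\Sigma\succ0$, and let $g_s$ be the centered Gaussian density with covariance $s\Sigma$. For a bounded Lipschitz function $\varphi$, put
$$N(0)=\int\varphi^2p,\qquad N(s)=\int\frac{((\varphi p)*g_s)^2}{p*g_s}.$$
If $N(0)>0$, then for every $s>0$,
$$\int\langle\Sigma\nabla\varphi,\nabla\varphi\rangle\,p\ \ge\ \frac{N(0)}{s}\log\frac{N(0)}{N(s)}.$$

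**Fact 3** (Minkowski–Hlawka [5] and Banaszczyk's transference theorem [1]). There is a lattice in $\mathbb R^d$ with covolume $1$ and covering radius at most $C\sqrt d$, all of whose nonzero dual vectors have length at least $c\sqrt d$.

## 3 Reading Discriminative Ability from Moments

The following quantity measures what moments of order $k$ leave undetermined.

**Definition 2 (Moment Ambiguity).**
$$\Delta(d,k)=\sup\{\mathrm{TV}(\mathbb P,\mathbb Q):\ \mathbb P,\mathbb Q\text{ log-concave on }\mathbb R^d,\ \mathbb P\equiv_k\mathbb Q\}.$$

**Certifying separation** If $\mathbb P\equiv_k\mathbb Q$, then (1) vanishes for every polynomial witness of degree at most $k$. So does $D_{\rm TV}(\cdot,\cdot;k)$, along with every other valid lower bound computed from these moments. Thus $\Delta(d,k)$ is the largest separation that leaves no trace in the moments.

**Estimating separation** Let $\mathcal E(d,k)$ be the smallest worst-case error of a rule that estimates the TV distance of a log-concave pair from its exact moments up to order $k$. Then
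$$\Delta(d,k)/2\le\mathcal E(d,k)\le\Delta(d,k).\tag{2}$$
For the first inequality, the pairs $(\mathbb P,\mathbb P)$ and $(\mathbb P,\mathbb Q)$ supply identical data when $\mathbb P\equiv_k\mathbb Q$. For the second, the triangle inequality confines the distances consistent with given data to an interval of length $2\Delta(d,k)$, and a rule can return its midpoint.

## 4 Upper and Lower Bounds on the Required Moment Order

We now state the main results with short sketches. Complete proofs are in Appendix A.

### 4.1 Separated Classes with Identical Moments

**Theorem 1.** *For all $d$ and $k$, there are log-concave product distributions $\mathbb P\equiv_k\mathbb Q$ on $\mathbb R^d$, with smooth positive densities, such that*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\ge H^2(\mathbb P,\mathbb Q)\ge1-\exp\left(-\frac{cd}{\log^3k}\right).$$

*Proof Sketch.* Under exponential tails, $k$ moments resolve frequencies only up to about $\log k$. The corner of the Laplace potential has enough curvature to absorb an oscillation of height and width $1/\log k$. This contributes $\log^{-3}k$ to the squared Hellinger distance in each coordinate. $\square$

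*Remark 4.1.* For the same pair, a non-polynomial witness $\sum_iu(x_i)$ makes (1) at least $1-C\log^3k/d$; see Appendix A.1. The loss therefore comes from restricting the witnesses to polynomials.

### 4.2 A Converse for All Log-Concave Classes

**Theorem 2.** *If $\mathbb P\equiv_k\mathbb Q$ are log-concave on $\mathbb R^d$, then*
$$H^2(\mathbb P,\mathbb Q)\le\frac{Cd}{\log^2k}.$$

*Proof Sketch.* Let $K$ be a symmetric convex body generated by the gradients of the two log-densities. We show that the characteristic functions nearly agree on $(c\log k)K$. Thus the moments resolve a direction more finely when the densities are steeper in it. We then run the heat flow in the geometry of the John ellipsoid of $K$. At a large time the two densities are extremely close, and Fact 2 transfers this information back to time zero. $\square$

### 4.3 The Sharp Rate for Independent Components

**Theorem 3.** *If $\mathbb P\equiv_k\mathbb Q$ are log-concave on $\mathbb R^d$, and $\mathbb P$ is an invertible affine image of a product of univariate distributions, then*
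$$H^2(\mathbb P,\mathbb Q)\le\frac{Cd}{\log^3k}.$$

*Proof Sketch.* Along a coordinate line, the log-likelihood ratio is a difference of convex functions, so its derivative has bounded variation. This yields a squared approximation error of order $\log^{-3}k$ on each line. Independence under $\mathbb P$ allows the errors to be added. $\square$

For $d=1$, Theorems 1 and 3 give the sharp Hellinger rate $(\log k)^{-3/2}$ over all log-concave pairs.

### 4.4 The Sharp Rate for a Gaussian Class

**Theorem 4.** *Every log-concave $\mathbb Q\equiv_k\gamma$ on $\mathbb R^d$ satisfies*
$$\mathrm{TV}(\mathbb Q,\gamma)\le\sqrt2H(\mathbb Q,\gamma)\le Cd/k.$$
*For all $d$ and $k$, some log-concave $\mathbb Q\equiv_k\gamma$ has $\mathrm{TV}(\mathbb Q,\gamma)\ge c\min\{1,d/k\}$.*

*Proof Sketch.* Testing against localized nonnegative polynomials bounds $\log(q/\gamma)$ by $Cd^2/k$ on a large ball. Log-concavity gives the same bound on its squared gradient, and the Hermite expansion gains a further factor $1/k$. For the lower bound, we add a multiple of the squared distance to a lattice to the Gaussian log-density, and then correct the moments exactly. $\square$

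### 4.5 Consequences for Estimating the Bayes Error

Theorems 1 and 2, together with (2), give the following.

**Corollary 1.** *For all $d$ and $k$,*
$$\tfrac12\left(1-e^{-cd/\log^3k}\right)\le\mathcal E(d,k)\le \frac{C\sqrt d}{\log k}.$$
*In particular, if $\log k=o(d^{1/3})$, no moment-based rule is asymptotically better in the worst case than always answering $1/2$.*

**Table 1:** Moment order needed to force $H(\mathbb P,\mathbb Q)\le\varepsilon$, in the worst case, for $\varepsilon$ below an absolute constant. In each row, $\mathbb Q$ ranges over all log-concave distributions.

| Class $\mathbb P$ | Necessary | Sufficient |
|---|---|---|
| Gaussian | $cd/\varepsilon$ | $Cd/\varepsilon$ |
| Log-concave, independent components | $\exp(c(d/\varepsilon^2)^{1/3})$ | $\exp(C(d/\varepsilon^2)^{1/3})$ |
| Log-concave | $\exp(c(d/\varepsilon^2)^{1/3})$ | $\exp(C(d/\varepsilon^2)^{1/2})$ |

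## 5 Conclusions

Relaxing Gaussianity to log-concavity raises the moment order needed to determine discriminative ability from $2$ to $\exp(d^{\Theta(1)})$. The exponent is exactly $1/3$ when one class has independent components, and the order drops to $\Theta(d)$ when one class is Gaussian. Whether $1/3$ is the exponent for all log-concave pairs remains open. Our upper bounds concern exact moments and do not address sampling error. The lower bounds apply equally to rules that receive noisy versions of the population moments.

# Appendix

## A Proofs of Main Results

Appendix A.1 proves Theorem 1. Appendix A.2 contains the lemmas shared by Theorems 2 and 3, which are proved in A.3 and A.4. Theorem 4 is proved in A.5.

### A.1 Proof of Theorem 1

We may assume that $k$ exceeds an absolute constant, since an example for a larger order also serves for a smaller one. Put $\Omega=20\log k$ and
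$$V(x)=\frac2\pi\int_0^x\arctan(\Omega t)\,dt,\qquad V''(x)=\frac{2\Omega}{\pi(1+\Omega^2x^2)}.$$
Then $|V'|\le1$ and $\max\{0,(|x|-1)/2\}\le V(x)\le|x|$. Hence $Z=\int e^{-V}\le7$.

**A perturbation with vanishing moments.** Fix a real even Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Let $h_0(x)=\Omega^{-1}\phi(\Omega x)e^{-x^2}$. Its Fourier transform is the entire function
$$\hat h_0(z)=\frac1{2\sqrt\pi\,\Omega}\int\hat\phi(v)e^{-(z-\Omega v)^2/4}\,dv .$$
On the strip $|\operatorname{Im}z|\le2$, it is bounded by $C$. On the part of the strip where $|\operatorname{Re}z|\le\Omega/2$, it is bounded by $Ce^{-\Omega^2/16}$.

Let $\tau(z)=\tanh^{2k}(\pi z/8)$. On the same strip, $\tau$ is holomorphic and $|\tanh(\pi z/8)|\le1$. Therefore $|1-\tau|\le2$, and also
$$|1-\tau(z)|\le k\,|\cosh(\pi z/8)|^{-2}\le4ke^{-\pi|\operatorname{Re}z|/4}.$$
Define a real Schwartz function $h$ by $\hat h=\tau\hat h_0$. Since $\hat h$ has a zero of order at least $2k$ at the origin, $\int x^jh=0$ for $0\le j\le k$.

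Splitting at $|\operatorname{Re}z|=\Omega/2$ and using $k=e^{\Omega/20}$ gives
$$\int_{\operatorname{Im}z=\pm2}(1+|z|)^2\,|(1-\tau)\hat h_0|\,|dz|\le Ce^{-\Omega/4}.$$
Shifting the contour in the Fourier inversion formula yields
$$|(h-h_0)^{(j)}(x)|\le Ce^{-\Omega/4}e^{-2|x|}\qquad(j=0,1,2).$$
Together with the definition of $h_0$, this gives
$$|h^{(j)}(x)|\le\frac{C\Omega^{j-1}e^{-|x|}}{1+\Omega^2x^2}\quad(j=0,1,2),\qquad\int h^2\ge c\Omega^{-3}.\tag{3}$$

**Log-concavity.** Let $u=he^V$. By (3), $|u|\le C$ and $|u''|\le CV''$. For a small absolute constant $\epsilon>0$, the functions
$$p_\pm=Z^{-1}e^{-V}(1\pm\epsilon u)=Z^{-1}(e^{-V}\pm\epsilon h)$$
are positive probability densities with equal moments up to order $k$. They are log-concave, because $(-\log p_\pm)''\ge V''-2\epsilon|u''|\ge0$.

**Separation.** Put $\sigma^2=Z^{-1}\int u^2e^{-V}$, so that $\sigma^2\ge c\Omega^{-3}$ by (3). Then
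$$\int\sqrt{p_+p_-}=Z^{-1}\int\sqrt{1-\epsilon^2u^2}\,e^{-V}\le1-\epsilon^2\sigma^2/2 .$$
The $d$-fold products of $p_+$ and $p_-$ have equal moments up to order $k$, and satisfy $1-H^2\le e^{-d\epsilon^2\sigma^2/2}$. $\square$

For Remark 4.1, the witness $\sum_iu(x_i)$ has means $\pm\epsilon d\sigma^2$ and variances at most $2d\sigma^2$. So (1) is at least $1-2/(\epsilon^2d\sigma^2)$.

### A.2 Lemmas for Theorems 2 and 3

Put $L=\log k$. Since $H\le1$, we may assume that $d\le L^3$ and that $L$ exceeds a large absolute constant. We use both assumptions freely. Set
$$R=L^{13},\quad R_1=L^{30},\quad M=e^{L^5},\quad\delta=e^{-L^{100}},\quad m=\lfloor\sqrt k\rfloor .$$

**Lemma 1.** *It suffices to prove Theorems 2 and 3 for $p=e^{-V}$ and $q=e^{-W}$, where $V,W$ are convex and $C^1$, and both satisfy the following properties (written for $V$).*

- *(a) $|\nabla V|\le L^{10}$, and $c|x|-L^4\le V(x)\le L^{12}+L^{10}|x|$.*
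- *(b) $\int p^s\le e^{2L^4}$ for $L^{-30}\le s\le1$, and $\mathbb P(|x|>R)\le e^{-L^{12}}$.*
- *(c) $\nabla V(B_R)\supset B_c$.*
- *(d) $\int e^{s\langle\nabla V(x_0),x-x_0\rangle}p(x)\,dx\le e^{2L^4}p(x_0)^s$ for all $x_0$ and $0\le s\le1-L^{-30}$.*

*For Theorem 3, we may also assume that $V(x)=\sum_iV_i(x_i)$, where each marginal $p_i=e^{-V_i}$ satisfies (a)–(d).*

*Proof.* Since $k\ge2$, one affine map makes both distributions isotropic. In Theorem 3, choose it so that $\mathbb P$ is also a product.

Let $0<t\le1/2$ and $|z|\le1/9$. Fact 1 and log-concavity give $p((1-t)x+tz)\ge e^{-Cdt}p(x)$. So every translate of $p$ by a vector of length at most $t/9$ dominates $e^{-Cdt}(1-t)^d$ times the density of $(1-t)X$, where $X\sim p$. It follows that $\mathrm{TV}(p,p(\cdot+y))\le Cd|y|$ for all $y$. The same holds for $q$.

Convolve both densities with $\prod_i\frac\lambda2e^{-\lambda|x_i|}$, where $\lambda=L^8$. This preserves log-concavity, product structure and $\equiv_k$. Each distribution moves by at most $Cd^{3/2}/\lambda\le L^{-3}$ in TV. Thus $H$ changes by at most $2L^{-3/2}$, which both theorems allow. The new potentials are $C^1$ and $\lambda$-Lipschitz in each coordinate, which gives the gradient bound in (a).

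A ball of radius $L^{-10}$ about $x$ has volume at least $e^{-L^4/2}$, and $p\ge p(x)/e$ on it. Its probability is at most $Ce^{-c|x|}$ by Fact 1. This gives the lower bound on $V$. The ball $B_{2\sqrt d}$ has probability at least $1/2$ and volume at most $C^d$. So $V\le Cd$ somewhere in that ball, and the gradient bound gives the upper bound on $V$.

Part (b) follows by integrating the lower bound in (a). For (c), if $|\xi|$ is below a small constant, then $V(x)-\langle\xi,x\rangle>V(0)$ on the boundary of $B_R$. This function therefore has an interior minimum, where $\nabla V=\xi$. For (d), convexity gives $e^{\langle\nabla V(x_0),x-x_0\rangle}\le p(x_0)/p(x)$, and we apply (b). The same arguments apply to each marginal. $\square$

**Lemma 2.** *Let $\alpha<0<\beta$ and $\ell=\beta-\alpha$. Suppose that $0$ and $\operatorname{Re}z$ lie in $[\alpha+\ell k^{-1/200},\ \beta-\ell k^{-1/200}]$, and that $|\operatorname{Im}z|\le\ell L/10$. Then some complex polynomial $\Psi$ of degree at most $m$ satisfies*
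$$|e^{zt}-\Psi(t)|\le\delta(e^{\alpha t}+e^{\beta t})\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Put
$$\zeta(z)=e^{i\pi(z-\alpha)/\ell},\qquad w(z)=\frac{\zeta(z)-\zeta(0)}{\zeta(z)-\overline{\zeta(0)}}.$$
The map $w$ takes the strip $\alpha<\operatorname{Re}z<\beta$ conformally onto the unit disc, with $w(0)=0$. At the given point,
$$1-|w|^2=\frac{4\operatorname{Im}\zeta(z)\operatorname{Im}\zeta(0)}{|\zeta(z)-\overline{\zeta(0)}|^2}\ge4k^{-1/100}\frac{4|\zeta(z)|}{(1+|\zeta(z)|)^2}\ge4k^{-1/100-\pi/10}.$$
Hence $1-|w|\ge k^{-1/3}$.

Using the inverse map, expand $e^{z(w)t}=\sum_na_n(t)w^n$. Since $z(0)=0$, each $a_n$ is a polynomial of degree at most $n$. Cauchy's estimate gives $|a_n(t)|\le e^{\alpha t}+e^{\beta t}$. Truncate the series after $n=m$, and note that $\sum_{n>m}|w|^n\le k^{1/3}e^{-k^{1/6}}\le\delta$. $\square$

**Lemma 3.** *On $B_{R_1}$, we have $q\le e^{3L^4}p^{0.7}$ and $p\le e^{3L^4}q^{0.7}$. Moreover, the truncated ratio $r=\min\{q/p,M\}$ satisfies*
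$$\int|q-rp|\le M^{-3/2}.\tag{4}$$

*Proof.* Fix $x_0\in B_{R_1}$ and let $T=\langle\nabla V(x_0),x-x_0\rangle/5$. Apply Lemma 2 with $\alpha=-L^{-50}$, $\beta=1$ and $z=7/8$. By (a), (d) and Fact 1,
$$\int e^{4zT}p\le e^{2L^4}p(x_0)^{0.7},\qquad\int e^{4T}p\le e^{3L^4},\qquad\int e^{4\alpha T}p\le C .$$
Also $p(x_0)\ge e^{-2L^{40}}$, so the first of these bounds dominates the approximation error. The real polynomial $|\Psi(T)|^4$ has degree at most $k$. Therefore
$$\int|\Psi(T)|^4q=\int|\Psi(T)|^4p\le16e^{2L^4}p(x_0)^{0.7}.$$
Within distance $L^{-10}$ of $x_0$, we have $|\Psi(T)|\ge1/2$ and $q\ge q(x_0)/e$. This ball has volume at least $e^{-L^4/2}$, which proves the first inequality. The second follows by symmetry.

By (b), we now have $\int_{B_R}q^3/p^2\le e^{9L^4}\int p^{0.1}\le e^{11L^4}$. Hence
$$\int|q-rp|\le\int_{\{q>Mp\}}q\le e^{11L^4}M^{-2}+e^{-L^{12}}\le M^{-3/2}.\qquad\square$$

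Write $N=\int(r-1)^2p$. By (4),
$$H^2(\mathbb P,\mathbb Q)\le\int(\sqrt r-1)^2p+\int(\sqrt q-\sqrt{rp})^2\le N+M^{-3/2}.\tag{5}$$
It remains to bound $N$.

### A.3 Proof of Theorem 2

Let $G_p$ and $G_q$ be the convex hulls of $\nabla V(B_R)$ and $\nabla W(B_R)$. Both contain the origin. Put
$$K=(G_p-G_p)+(G_q-G_q).$$
This is a symmetric convex body with $B_c\subset K\subset B_{4L^{10}}$.

**Step 1: the characteristic functions nearly agree on $(L/50)K$.** Let $\theta\in G_p$ and $T=\langle\theta,x\rangle/5$. By (d) and convexity in $\theta$, we have $\int e^{4T}p\le e^{L^{24}}$. Apply Lemma 2 with $\alpha=-L^{-50}$, $\beta=1$ and $z=\pm iL/10$. The error $e^{zT}-\Psi(T)$ is at most $\sqrt\delta$, both in $L^4(p)$ and pointwise on $B_R$.

Since $|e^{zT}|=1$, moment matching controls the remaining region under $q$:
$$\int_{|x|>R}|\Psi(T)|^4q=\int|\Psi(T)|^4p-\int_{B_R}|\Psi(T)|^4q\le C\sqrt\delta+e^{-L^{12}}.$$
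So the error is at most $e^{-L^{11}}$ in both $L^4(p)$ and $L^4(q)$. By symmetry, the same holds for $\theta\in G_q$.

For $\xi\in(L/50)K$, the function $e^{i\langle\xi,x\rangle}$ is a product of four such exponentials. The product of their approximants has degree at most $4m\le k$. Hölder's inequality and moment matching give
$$|\hat p(\xi)-\hat q(\xi)|\le e^{-L^{10}}\qquad\text{for }\xi\in(L/50)K.\tag{6}$$

**Step 2: the smoothed densities nearly agree.** By John's theorem, there is an ellipsoid $E=\{\xi:\langle\Sigma\xi,\xi\rangle\le1\}$ with $E\subset K\subset\sqrt dE$. In particular, $cL^{-20}I\preceq\Sigma\preceq CdI$. Take $s=2\cdot10^4L^3$, and let $g_s$ be as in Fact 2.

Outside $(L/50)E$, we have $e^{-s\langle\Sigma\xi,\xi\rangle/4}\le M^{-2}$. Also $\int e^{-s\langle\Sigma\xi,\xi\rangle/4}d\xi\le e^{L^4}$. Fourier inversion and (6) therefore give
$$\|(q-p)*g_s\|_\infty\le3e^{L^4}M^{-2}.$$
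The ball $B_{2R}$ has volume at most $e^{L^4}$. Since $s\Sigma\preceq CL^6I$, each smoothed density has mass at most $2e^{-L^{12}}$ outside this ball. Hence $\|(q-p)*g_s\|_1\le M^{-3/2}$.

Take $\varphi=r-1$ in Fact 2. This function is Lipschitz, satisfies $|\varphi|\le M$, and has $N(0)=N$. Using (4),
$$N(s)\le M\,\|(\varphi p)*g_s\|_1\le2M^{-1/2}.$$

**Step 3: returning to time zero.** If $N\le L^{-3}$, we are done by (5). Otherwise $\log(N/N(s))\ge L^5/3$, and Fact 2 gives
$$cL^2N\le\int\langle\Sigma\nabla r,\nabla r\rangle\,p .$$
Almost everywhere, $\nabla r$ equals either $0$ or $r(\nabla V-\nabla W)$. On $B_R$, we have $\nabla V-\nabla W\in K\subset\sqrt dE$, so $\langle\Sigma\nabla r,\nabla r\rangle\le dr^2$ there. The complement of $B_R$ contributes at most $CdL^{20}M^2e^{-L^{12}}\le1$ to the integral. Thus
$$cL^2N\le2d(1+N)+1 .$$
If $d\le cL^2/4$, this gives $N\le Cd/L^2$, and (5) finishes the proof. For larger $d$, the theorem follows from $H\le1$. $\square$

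### A.4 Proof of Theorem 3

Let $A_i=\max_{|t|\le R_1}|V_i'(t)|$. By (a) and (c), $c\le A_i\le L^{10}$. The main step is a one-dimensional estimate.

**Lemma 4.** *Let $g=e^{V_i-U}\le M$, where $U$ is convex on $\mathbb R$ and $|U'|\le3A_i$ on $[-2R,2R]$. Then some real polynomial $\Psi$ of degree at most $m$ satisfies*
$$\int(g-\Psi)^2p_i\le CL^{-3}\int g^2p_i+M^{-2}.$$

*Proof.* We drop the index $i$ during this proof.

**Localization.** Fix a smooth $\zeta\ge0$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\zeta(y-n)=1$. Put $\epsilon=L^{-24}$ and
$$t_n=n/A,\qquad\theta_n=\tfrac{1-\epsilon}2V'(t_n),\qquad G_n(y)=\zeta(y)\,g(t_n+y/A)\,e^{-\theta_ny/A}.$$
All sums below run over the $n$ with $|t_n|\le3R/2$. The function
$$\tilde g(t)=\sum_ne^{\theta_n(t-t_n)}G_n(At-n)$$
equals $g$ on $[-R,R]$ and takes values in $[0,M]$. So $\int(g-\tilde g)^2p\le M^2e^{-L^{12}}$.

On $[-1,1]$, write $G_n=g(t_n)\zeta e^\psi$. Then $\psi(0)=0$ and $|\psi'|\le5$. Because $V'$ and $U'$ are monotone, $\psi'$ has total variation at most $8$. Hence $G_n''$ is a signed measure on $[-1,1]$ with total variation at most $Cg(t_n)$.

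**Frequency cutoff.** Fix a real even Schwartz function $\kappa$ with integral $1$ and Fourier support in $[-1/40,1/40]$. Let $\kappa_L(y)=L\kappa(Ly)$. The rapidly decreasing function
$$\kappa^{\flat}(y)=-\int_{|y|}^\infty(v-|y|)\kappa(v)\,dv$$
has second derivative equal to the unit point mass at $0$ minus $\kappa$. Therefore
$$e_n:=G_n-G_n*\kappa_L=G_n''*\big(L^{-1}\kappa^\flat(L\,\cdot)\big).$$
Minkowski's inequality gives
$$\int(1+y^2)\,e_n(y)^2\,dy\le CL^{-3}g(t_n)^2.\tag{7}$$

Let $f(t)=\sum_ne^{\theta_n(t-t_n)}(G_n*\kappa_L)(At-n)$. By convexity of $V$ and (a), for all real $t$,
$$\sqrt{p(t)}\,e^{\theta_n(t-t_n)}\le p(t)^{\epsilon/2}p(t_n)^{(1-\epsilon)/2}\le2\sqrt{p(t_n)}.$$
Apply Cauchy–Schwarz with the weights $(1+(At-n)^2)^{-1}$, whose sum is bounded, and then use (7):
$$\int(\tilde g-f)^2p\le\frac{C}{L^3A}\sum_np(t_n)g(t_n)^2\le\frac C{L^3}\int g^2p .$$
The last step holds because $\log(g^2p)=V-2U$ is $7A$-Lipschitz on $[-2R,2R]$.

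**Passing to polynomials.** By Fourier inversion, $f$ is a superposition of exponentials $e^{(\theta_n+i\xi)t}$ with $|\xi|\le AL/40$. The coefficients have total absolute mass at most $e^{L^{24}}$. Put
$$\alpha=\tfrac{1-\epsilon/2}2V'(-R_1),\qquad\beta=\tfrac{1-\epsilon/2}2V'(R_1).$$
Then $A/4\le\beta-\alpha\le L^{10}$. By (c), the points $0$ and $\theta_n$ lie in $(\alpha,\beta)$, at distance at least $c\epsilon$ from its endpoints. So Lemma 2 applies to each exponential. By (a) and (d), $\|e^{\alpha t}+e^{\beta t}\|_{L^2(p)}\le e^{L^{41}}$.

Thus $f$ is within $\delta e^{L^{42}}$, in $L^2(p)$, of a polynomial of degree at most $m$. Take its real part and combine the three errors. $\square$

We return to $\mathbb R^d$ and check the slope hypothesis. Lemma 3 and (a) give $W\le2V+6L^4$ on $B_{R_1}$. Let $|x|\le3R$, let $\rho=R_1/2$, and let $\mathbf e_i$ be the $i$th coordinate vector. By convexity and (a),
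$$\pm\partial_iW(x)\le\frac{W(x\pm\rho\mathbf e_i)-W(x)}\rho\le\frac{2V(x)+2\rho A_i+7L^4}{\rho}\le3A_i .$$

Now $r=\exp(V-\max\{W,V-\log M\})$, and the maximum is convex. So Lemma 4 applies to $r$ on every line in direction $\mathbf e_i$ whose other coordinates have norm at most $R$. The remaining lines have $\mathbb P$-measure at most $e^{-L^{12}}$.

Let $\Pi_i$ be the orthogonal projection in $L^2(p)$ onto functions that are polynomials of degree at most $m$ in $x_i$. Since $p$ is a product, these projections commute. Their product $\Pi$ projects onto polynomials of degree at most $m$ in each variable, and $I-\Pi\preceq\sum_i(I-\Pi_i)$. Therefore
$$\|r-\Pi r\|_{L^2(p)}^2\le CdL^{-3}\int r^2p+2dM^{-2}.$$

The polynomial $F=\Pi r-1$ has total degree at most $dm\le k/2$. So both $F$ and $F^2$ have the same expectation under $p$ as under $q$. Using $0\le q-rp\le q$ and (4),
$$\|F\|_{L^2(p)}^2=\int F(rp-p)=\int F(rp-q)\le M^{-3/4}\|F\|_{L^2(q)}=M^{-3/4}\|F\|_{L^2(p)}.$$
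Adding the two orthogonal parts of $r-1$ gives
$$N\le CdL^{-3}(1+N)+2M^{-3/2}.$$
If $d\le cL^3$ for a small enough $c$, then $N\le Cd/L^3$ and (5) applies. Otherwise the theorem follows from $H\le1$. $\square$

### A.5 Proof of Theorem 4

The parameters of A.2 are no longer in force. Unmarked norms are taken in $L^2(\gamma)$. Let $\mathcal N$ be the operator that multiplies the degree-$j$ Hermite component by $j$. Multiplication by the coordinate $z_i$ equals $\partial_i+\partial_i^*$, and
$$\sum_i\|\partial_if\|^2=\langle\mathcal Nf,f\rangle,\qquad\sum_i\|\partial_i^*f\|^2=\langle(\mathcal N+d)f,f\rangle.\tag{8}$$

#### A.5.1 The Upper Bound

We may assume that $k/d$ exceeds a large absolute constant. Put $R=\sqrt k/4$.

**Lemma 5.** *For every $x\in B_R$, there is a polynomial $F\ge0$ of degree at most $k-2$ such that $F\gamma$ is a probability density with mean $x$ and*
$$\int|z-x|^2F(z)\gamma(z)\,dz\le\eta:=Cd^2/k.$$

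*Proof.* Let $|y|^2\le k/10$ and $\sigma^2=10d/k$. Choose $g>0$ so that $g^2\gamma$ is the Gaussian density with mean $y$ and covariance $\sigma^2I$. Then
$$\langle\mathcal Ng,g\rangle=\tfrac14\left(|y|^2+d(\sigma^{-1}-\sigma)^2\right)\le k/20 .$$
Let $\chi$ equal $1$ below $k/10$, equal $0$ above $k/5$, and be linear in between. The polynomial $G=\chi(\mathcal N)g$ has degree at most $k/5$. Markov's inequality gives $\|G\|^2\ge1/2$.

We have $\chi(\mathcal N)\partial_i=\partial_i\chi(\mathcal N-1)$ and $\chi(\mathcal N)\partial_i^*=\partial_i^*\chi(\mathcal N+1)$. The differences $\chi(j\pm1)-\chi(j)$ are at most $10/k$ in absolute value, and vanish for $j>k/5+1$. So (8) bounds the commutators by $\sum_i\|[z_i,\chi(\mathcal N)]g\|^2\le C/k$. It follows that
$$\big\||z-y|G\big\|\le\big\||z-y|g\big\|+C/\sqrt k\le Cd/\sqrt k .$$
Thus $F_y=G^2/\|G\|^2$ satisfies $\int|z-y|^2F_y\gamma\le\rho^2$, where $\rho=Cd/\sqrt k$.

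For a unit vector $e$, take $y=x+2\rho e$, which is admissible since $k/d$ is large. The mean $\mu_e$ of $F_y\gamma$ satisfies $\langle\mu_e-x,e\rangle\ge\rho>0$. This holds for every $e$, so the separation theorem places $x$ in the convex hull of the $\mu_e$. The corresponding convex combination of the $F_y$ has the required properties, with $\eta=9\rho^2$. $\square$

**Pointwise bounds.** Let $u=\log(q/\gamma)$, so that $u(z)-|z-x|^2/2$ is concave in $z$. Fix $x\in B_R$ and take $F$ from Lemma 5. By moment matching, $Fq$ has the same mass, mean and second moments as $F\gamma$. Jensen's inequality gives
$$u(x)\ge\int uFq-\frac\eta2=\mathrm{KL}(Fq\,\|\,F\gamma)-\frac\eta2\ge-\frac\eta2 .$$

Now let $x\in B_{R/2}$ and $|z-x|\le R/4$. The point $z$ is the midpoint of $x$ and $2z-x\in B_R$. Concavity gives
$$u(z)\ge\tfrac12u(x)-\tfrac14\eta-\tfrac12|z-x|^2 .$$
Under $F\gamma$, the ball $|z-x|\le R/4$ has mass at least $1-16\eta/R^2\ge\max\{1/2,e^{-2\eta}\}$. Restricting to this ball and applying Jensen's inequality,
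$$1=\int e^uF\gamma\ge\exp\left(-2\eta+\tfrac12u(x)-\tfrac14\eta-\eta\right).$$
So $-\eta/2\le u\le7\eta$ on $B_{R/2}$.

At points of differentiability, $u(x+v)\le u(x)+\langle\nabla u(x),v\rangle+|v|^2/2$. Take $v$ opposite to the gradient, with $|v|=\sqrt\eta\le R/4$. This gives $|\nabla u|\le8\sqrt\eta$ almost everywhere on $B_{R/4}$.

**The Hermite expansion.** For $2j\le k$, the expectation of $|z|^{2j}$ is at most $(d+2j)^j$ under both distributions. Taking $j=\lfloor k/10^4\rfloor$ shows that each has mass at most $\epsilon=e^{-ck}$ outside $B_{R/8}$.

Let $\omega:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $B_{R/8}$ and to $0$ outside $B_{R/4}$. Put $\varphi=(e^u-1)\omega$. For a polynomial $f$ of degree at most $k/2$, moment matching and Cauchy–Schwarz give
$$\left|\int f\varphi\gamma\right|=\left|\int f(1-\omega)(q-\gamma)\right|\le2\sqrt\epsilon\,\|f\|.$$
By (8), the Hermite components of higher degree have total squared norm at most $(2/k)\|\nabla\varphi\|^2$. The pointwise bounds now yield
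$$\|\varphi\|^2\le4\epsilon+\frac2k\|\nabla\varphi\|^2\le\frac{C\eta}k(1+\|\varphi\|^2)+Ce^{14\eta}\epsilon .$$
Since $\eta/k=Cd^2/k^2$ is small, we obtain $\|\varphi\|^2\le Cd^2/k^2$. Finally, $2H^2\le\|\varphi\|^2+2\epsilon$. $\square$

#### A.5.2 The Lower Bound

We may assume that $k\ge d$, since otherwise the example for order $d$ applies. Let $D$ be a large absolute constant. In this proof, $c$ and $C$ do not depend on $D$. Scale the lattice of Fact 3 by $\ell=\sqrt{d/(Dk)}$, and call the result $\Gamma$.

**A periodic perturbation.** Let $w(x)=\operatorname{dist}(x,\Gamma)^2$, so that $w\le Cd\ell^2\le k$. Let $r_0=e^{w/8}/Z$, where $Z\in[1,e^k]$ makes the average of $r_0$ over $\mathbb R^d/\Gamma$ equal to $1$.

Let $S(t)$ be the fraction of the Voronoi cell on which $w\le t$. It is continuous, and $t^{-d/2}S(t)$ is nonincreasing because the cell is star-shaped. Choose $t_1,t_2$ with $S(t_1)=1/3$ and $S(t_2)=2/3$. Then $t_2\ge2^{2/d}t_1$. The cell has volume $\ell^d$, so comparison with the volume of a ball gives $t_1\ge cd\ell^2$. Hence $t_2-t_1\ge c\ell^2$.

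The values of $r_0$ on one third of the cell therefore exceed its values on another third by a factor of at least $e^{c\ell^2}$. It follows that the average of $|r_0-1|$ is at least $c\ell^2$.

**Its low-degree part is small.** Let $r=r_0(\cdot+y)$, with $y$ uniform on $\mathbb R^d/\Gamma$. Then $\mathbb E_y\int|r-1|\gamma\ge c\ell^2$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. Every nonzero frequency $\xi$ of $r_0$ has $|\xi|^2\ge cDk$, and
$$\|\Pi e^{i\langle\xi,\cdot\rangle}\|^2=e^{-|\xi|^2}\sum_{j\le k}\frac{|\xi|^{2j}}{j!}\le2^ke^{-|\xi|^2/2}.$$
By Parseval's identity in $y$ and the bound $r_0\le e^k$, we get $\mathbb E_y\|\Pi(r-1)\|\le\epsilon^2$, where $\epsilon=e^{-cDk}$.

Choose $y$ at which $\int|r-1|\gamma-\epsilon^{-1}\|\Pi(r-1)\|$ is at least its average. That average is at least $c\ell^2-\epsilon$. Since $\ell^2\ge1/(Dk)$ and $|r-1|\le e^k$, for large $D$ we obtain
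$$\int|r-1|\gamma\ge c\ell^2,\qquad\|\Pi(r-1)\|\le e^k\epsilon.\tag{9}$$

**Exact correction.** For a polynomial $f$ of degree at most $k$, (8) gives $\int|x|^2f^2\gamma\le6k\|f\|^2$. Jensen's inequality then gives $\langle fe^{-|x|^2/2},f\rangle\ge e^{-3k}\|f\|^2$. So the map $f\mapsto\Pi(fe^{-|x|^2/2})$ is invertible on these polynomials, and there is a function $b=fe^{-|x|^2/2}$ with
$$\Pi b=-\Pi(r-1),\qquad\|f\|\le e^{4k}\epsilon .$$
Orthonormal Hermite polynomials are bounded in absolute value by $e^{|x|^2/4}$ [8], and at most $4^k$ of them have degree at most $k$. Thus $|f(x)|\le2^ke^{|x|^2/4}\|f\|$. A directional derivative increases the norm of such a polynomial by a factor of at most $\sqrt k$. Consequently $b$, its gradient and its Hessian are uniformly bounded by $e^{Ck}\epsilon\le\sqrt\epsilon$.

Put $q=(r+b)\gamma$. For large $D$ it is positive, since $r\ge e^{-k}$. Because $\Pi(r+b-1)=0$, it is a probability density with $\mathbb Q\equiv_k\gamma$.

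**Log-concavity.** Write $r=\min_{v\in\Gamma}r_v$, where $r_v=e^{|x+y-v|^2/8}/Z$. The function $b/r_v$, its gradient and its Hessian are bounded by $Ce^k\sqrt\epsilon$, uniformly in $v$. For large $D$, it follows that
$$\nabla^2\log(r_v+b)=\tfrac14I+\nabla^2\log(1+b/r_v)\preceq\tfrac12I .$$
So $\log q=\min_v\{\log(r_v+b)+\log\gamma\}$ is a minimum of concave functions, and is therefore concave. Finally, (9) gives
$$2\,\mathrm{TV}(\mathbb Q,\gamma)\ge c\ell^2-\sqrt\epsilon\ge\frac{c}{2D}\cdot\frac dk .\qquad\square$$
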